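# Iterations, horizon and entropy in dual moving horizon estimation of polytopic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many dual iterations per sample are needed to estimate the state of a polytopic system with a constant unknown mixing parameter. The estimator has horizon $N$ and a quadratic cost, without prior weighting or state constraints. Under a condition that makes each iteration contract the residual by a factor $\theta$, and that requires no excitation, $l$ iterations give global robust exponential stability whenever $N+1\ge 2n$ and
$$l\log(1/\theta)>h+\frac{6n^2}{N+1}.$$
Here $n$ is the state dimension and $h$ is the largest topological entropy of a model in the polytope. Unstable examples show that, in the worst case, the first term is sharp up to an additive constant and the second, for $n\ge7$, up to a constant factor.

## 1 Introduction

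A plant whose dynamics are only partly known is often described by a convex combination of linear models. The weights of the combination must then be estimated along with the state. A moving horizon estimator (MHE) fits both to the latest measurements, but the fit is not convex. Dual estimation (Wan and Nelson, 2001) treats the two unknowns in turn, so that each subproblem is convex.

Deniz et al. (2019) combined these techniques, performing $l$ dual iterations on each window of length $N$. Their conservative iteration count grows logarithmically with $N$, and they remark that one iteration suffices for noiseless data once the transient is over. Their count concerns the decrease of the cost on a fixed window. However, the window moves, and a parameter that fits one window well can fit the next one much worse. We ask how much of the work done at one sample can be undone by the next, and how many iterations make up for it.

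Earlier guarantees fall into two groups. The first allows incomplete optimization, through i) real-time iterations (Wynn et al., 2014); ii) a few descent steps (Alessandri and Gaggero, 2017); or iii) an auxiliary observer (Gharbi et al., 2023; Schiller and Müller, 2021). These results rely on observability or detectability of everything that is estimated, which for a parameter is an excitation requirement. The second group dispenses with uniform excitation (Muntwiler et al., 2023; Schiller and Müller, 2023). It covers general nonlinear systems, but it uses global minimizers, and for a finite horizon without excitation it gives practical stability or bounded errors.

For quadratic costs without prior weighting or state constraints, we obtain three results.

1. For undisturbed data, moving the window multiplies the residual of any detectable candidate model by at most $\exp(h+6n^2/(N+1))$, provided $N+1\ge2n$. This factor does not depend on the weights, the sensors or the excitation (Theorem 1).
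2. Under a contraction condition (Assumption 1), enough iterations to offset this factor give global robust exponential stability (Theorem 2). Thus a longer window can replace iterations. If $h=0$ and the contraction is uniform in $N$, one iteration suffices for large $N$.
3. Neither term can be removed (Theorem 3). Even when every iteration contracts the residual and every window determines the parameter, the estimator can be unstable on a noiseless periodic trajectory. For unstable plants, the worst-case budget is set by the sum of the growth rates of the unstable modes, and not by the largest one.

The entropy $h$ is also the threshold in data-rate theorems (Nair and Evans, 2004), where it counts bits. Our main analytic tool comes from Turán-type inequalities for exponential sums. Multiplying polynomials with one prescribed zero each is a device of Halász, Kós (2008) and Denisov (2016); see Erdélyi (2016) for its history. The scale $n^2/N$ also appears in the one-sided reproducing filters of Ostrovskii (2024). What is added here is the link with the iteration budget of an estimator, in both directions.

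Section 2 defines the estimator. Section 3 proves the three theorems. Section 4 verifies the contraction condition for two classes of polytopes, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^TPx$. Boldface symbols are sequences stacked over a window, and $\|\cdot\|$ is their Euclidean norm or the induced operator norm. The unit simplex of $\mathbb R^q$ is $\mathcal A$. Logarithms are natural. The constant $c$ may change from line to line.

### 2.2 Problem statement

Consider the system
$$x_{k+1}=A(\alpha)x_k+w_k,\qquad y_k=C(\alpha)x_k+v_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $A(\alpha)=\sum_i\alpha_iA_i$ and $C(\alpha)=\sum_i\alpha_iC_i$. The initial state and the mixing parameter $\alpha\in\mathcal A$ are unknown. A trajectory is *undisturbed* if $w$ and $v$ vanish. If $\mu_1(\alpha),\dots,\mu_n(\alpha)$ are the eigenvalues of $A(\alpha)$, we set
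$$h:=\max_{\alpha\in\mathcal A}\sum_{i=1}^n\log\max\{1,|\mu_i(\alpha)|\},\qquad G:=\exp\Big(h+\frac{6n^2}{N+1}\Big).$$

Fix weights $Q,R\succ0$. For $k\ge N$, the cost of the states $\mathbf z=(z_0,\dots,z_N)$ and the parameter $\beta\in\mathcal A$ is
$$\Psi_k(\mathbf z,\beta):=\sum_{j=0}^{N-1}|z_{j+1}-A(\beta)z_j|^2_{Q^{-1}}+\sum_{j=0}^{N}|C(\beta)z_j-y_{k-N+j}|^2_{R^{-1}}=\|M(\beta)\mathbf z-\mathbf b_k\|^2.$$
The matrix $M(\beta)$ is affine in $\beta$, and $\mathbf b_k$ contains the weighted measurements. The *residual* of model $\beta$ is
$$s_k(\beta):=\min_{\mathbf z}\|M(\beta)\mathbf z-\mathbf b_k\|.$$
Being a distance to a subspace, it is 1-Lipschitz in $\mathbf b_k$.

### 2.3 Dual estimation formulation

A *dual iteration* maps $\beta$ to $\beta^+$ by a state step followed by a parameter step:
$$\mathbf z\in\arg\min\Psi_k(\cdot,\beta),\qquad \beta^+\in\arg\min_{\mathcal A}\Psi_k(\mathbf z,\cdot).\tag{2}$$
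Ties are broken arbitrarily. Starting from a guess $\hat\alpha_{N-1}=\bar\alpha\in\mathcal A$, the estimator obtains $\hat\alpha_k$ by applying $l$ iterations to $\hat\alpha_{k-1}$. The estimate $\hat x_k$ is the last entry of the minimizer of $\Psi_k(\cdot,\hat\alpha_k)$.

The scheme of Deniz et al. (2019) has in addition adaptive prior weights, constraints and a parameter that may drift inside the window. Our statements concern (2).

**Assumption 1.** There are constants $L>0$, $\varepsilon\in[0,1)$ and $K>1$ with the following property. Let $\alpha,\beta\in\mathcal A$, let $\mathbf x$ be a window of an undisturbed trajectory of model $\alpha$, and let $\mathbf z$ be arbitrary. Put
$$\mathbf e=\mathbf z-\mathbf x,\qquad \Delta=M(\beta)-M(\alpha),\qquad \mathbf r=M(\beta)\mathbf z-M(\alpha)\mathbf x.$$
Then
$$\text{(a) }\|\mathbf e\|\le L\|\mathbf r\|,\qquad\text{(b) }\|\Delta\mathbf e\|\le\varepsilon\|\mathbf r\|,\qquad\text{(c) }\max\{\|M(\beta)\mathbf e\|,\|\Delta\mathbf z\|\}\le K\|\mathbf r\|.$$
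The *contraction factor* is $\theta:=1-(1-\varepsilon)^2/K^2\in(0,1)$.

Condition (a) says that a window determines the state. It need not determine the parameter. In particular, (a) makes every model observable and the state step unique. Lemma 2 shows that (b) and (c) follow from (a) when the weighted diameter of the polytope is small enough.

**Definition 1.** The estimator is *robustly exponentially stable* with rate $\gamma\in(0,1)$ if there is $c$ such that, for all $\alpha,\bar\alpha,x_0$, all disturbances and all $k\ge N$,
$$|x_k-\hat x_k|\le c\,\gamma^k|\bar\alpha-\alpha|\,|x_0|+c\sum_{j=0}^k\gamma^{k-j}(|w_j|+|v_j|).\tag{3}$$
It is *unstable* along an undisturbed trajectory if, for some $\varrho>0$, there are guesses $\bar\alpha$ arbitrarily close to $\alpha$ for which $\sup_k|x_k-\hat x_k|\ge\varrho$.

## 3 Theoretical properties

We study in turn i) the progress made by the iterations and the loss caused by moving the window; ii) robust stability; and iii) the necessity of the resulting budget.

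### 3.1 Stability of the dual estimation iterations

The first lemma is a bilinear, constrained version of the classical angle bound for alternating projections (Aronszajn, 1950).

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\|\mathbf b_k-M(\alpha)\mathbf x\|\le d$ for an undisturbed window $\mathbf x$ of model $\alpha$. Then every dual iteration satisfies*
$$s_k(\beta^+)\le\theta\,s_k(\beta)+6d/\sqrt\theta.$$

**Proof.** At a point $(\mathbf z,\beta)$, put $\boldsymbol\rho=M(\beta)\mathbf z-\mathbf b_k$, $\mathbf g_x=M(\beta)\mathbf e$ and $\mathbf g_\alpha=\Delta\mathbf z$. Moving $\mathbf z$ a fraction $t\in[0,1]$ of the way to $\mathbf x$ changes $\boldsymbol\rho$ into $\boldsymbol\rho-t\mathbf g_x$. Moving $\beta$ a fraction $t$ of the way to $\alpha$ changes it into $\boldsymbol\rho-t\mathbf g_\alpha$. Both moves are feasible.

We have $\mathbf g_x+\mathbf g_\alpha=\mathbf r+\Delta\mathbf e$ and $\|\mathbf r-\boldsymbol\rho\|\le d$. Hence, by (b),
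$$\langle\boldsymbol\rho,\mathbf g_x+\mathbf g_\alpha\rangle\ge(1-\varepsilon)\|\boldsymbol\rho\|^2-2d\|\boldsymbol\rho\|.$$
Suppose that one of the two variables has just been optimized. Its vector then has a nonpositive inner product with $\boldsymbol\rho$, so the other vector, say $\mathbf g$, satisfies this lower bound on its own. With $t=(1-\varepsilon)/K^2$, condition (c) gives
$$\|\boldsymbol\rho-t\mathbf g\|^2\le\theta\|\boldsymbol\rho\|^2+6d\|\boldsymbol\rho\|+d^2\le\big(\sqrt\theta\,\|\boldsymbol\rho\|+3d/\sqrt\theta\big)^2.$$
Exact minimization over the other variable does at least as well. Apply this to the parameter step, and then to the state step that defines $s_k(\beta^+)$. ∎

The factor $\theta$ need not deteriorate with the horizon. Define
$$\delta:=\max_{i,j}\left\|\begin{bmatrix}Q^{-1/2}(A_i-A_j)\\R^{-1/2}(C_i-C_j)\end{bmatrix}\right\|.$$

**Lemma 2.** *If (a) holds for a horizon $N_0$ with constant $L_0$, and $\sqrt2L_0\delta<1$, then Assumption 1 holds for all $N\ge N_0$ with the same $\theta$.*

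**Proof.** Cover $\{0,\dots,N\}$ by windows of $N_0+1$ consecutive indices, using each index at most twice. Summing the squares of (a) gives (a) with $L=\sqrt2L_0$. Since $\|\Delta\|\le\delta$, (b) holds with $\varepsilon=L\delta$. The block-banded matrices $M(\beta)$ have a norm bound $\bar M$ independent of $N$ and $\beta$. As $\Delta\mathbf z=\mathbf r-M(\alpha)\mathbf e$, (c) holds with $K=1+L\bar M$. ∎

The next result does not use Assumption 1.

**Theorem 1.** *Let $N+1\ge2n$, and let the measurements come from an undisturbed trajectory of (1). For all weights $Q,R\succ0$ and every $\beta$ such that $(A(\beta),C(\beta))$ is detectable,*
$$s_{k+1}(\beta)\le G\,s_k(\beta).$$

**Proof.** We first express the residual through a time-invariant filter. Shift time so that $k=N$, and write $A=A(\beta)$, $C=C(\beta)$. Let $P\succ0$ be the stabilizing solution of
$$P=APA^T+Q-H\Sigma H^T,\qquad \Sigma=R+CPC^T,\qquad H=APC^T\Sigma^{-1},$$
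so that $A-HC$ is Schur stable. For any initial value $\hat z_0$, define
$$\iota_j=y_j-C\hat z_j,\qquad \hat z_{j+1}=A\hat z_j+H\iota_j.$$
The usual completion of squares for the Kalman filter (Kailath et al., 2000) reads
$$\min_z\big\{|z-\hat z_j|^2_{P^{-1}}+|y_j-Cz|^2_{R^{-1}}+|z'-Az|^2_{Q^{-1}}\big\}=|\iota_j|^2_{\Sigma^{-1}}+|z'-\hat z_{j+1}|^2_{P^{-1}}.$$
Applying it for $j=0,\dots,N$, with a free extra state $z_{N+1}$, gives
$$\min_{\mathbf z}\big\{|z_0-\hat z_0|^2_{P^{-1}}+\Psi_N(\mathbf z,\beta)\big\}=\sum_{j=0}^N|\iota_j|^2_{\Sigma^{-1}}.$$
Minimizing over $\hat z_0$ as well yields
$$s_N(\beta)^2=\min_{\hat z_0}\sum_{j=0}^N|\iota_j|^2_{\Sigma^{-1}}.\tag{4}$$
Fix a minimizing $\hat z_0$ and run the filter one step further. Using $\hat z_1$ as the initial value for the next window, we get
$$s_{N+1}(\beta)^2\le s_N(\beta)^2+|\iota_{N+1}|^2_{\Sigma^{-1}}.\tag{5}$$

The sequence $\iota_j$ is the output of an autonomous linear system with state $(x_j,\hat z_j)$. Its characteristic polynomial $\chi$ has degree $2n$, and its roots are the eigenvalues of $A(\alpha)$ and of $A-HC$. Let $\pi(\lambda)=\lambda^{N+1}+\sum_{j\le N}\pi_j\lambda^j$ be any multiple of $\chi$, with complex coefficients allowed. By the Cayley–Hamilton theorem, $\iota_{N+1}=-\sum_{j\le N}\pi_j\iota_j$. Then (4), (5), the Cauchy–Schwarz inequality and Parseval's identity give
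$$s_{N+1}(\beta)^2\le\Big(1+\sum_{j\le N}|\pi_j|^2\Big)s_N(\beta)^2\le\max_{|\lambda|=1}|\pi(\lambda)|^2\,s_N(\beta)^2.\tag{6}$$

It remains to choose $\pi$. Lachance et al. (1979) proved that, for each $m\ge1$, there is a polynomial $f$ of degree at most $m$ with
$$f(0)=1,\qquad f(1)=0,\qquad \max_{|\lambda|\le1}|f(\lambda)|=\sec^{m+1}\frac{\pi}{2(m+1)}.$$
Since $t^{-2}\log\sec t$ is increasing, comparison with the case $m=1$ bounds this maximum by $4^{1/(m+1)}$. Take $m=\lfloor(N+1)/(2n)\rfloor\ge1$ and define
$$f_\mu(\lambda)=\lambda^mf(\mu/\lambda)\quad\text{if }|\mu|\le1,\qquad f_\mu(\lambda)=f_{1/\bar\mu}(\lambda)\,\frac{\lambda-\mu}{\lambda-1/\bar\mu}\quad\text{if }|\mu|>1.$$
Each $f_\mu$ is a monic polynomial of degree $m$ that vanishes at $\mu$. On the unit circle the last fraction has modulus $|\mu|$, so $|f_\mu|\le\max\{1,|\mu|\}\,4^{1/(m+1)}$ there.

Choose $\pi(\lambda)=\lambda^{N+1-2nm}\prod_\mu f_\mu(\lambda)$, where the product runs over the roots of $\chi$ with multiplicity. Only eigenvalues of $A(\alpha)$ can lie outside the unit disc, and $m+1>(N+1)/(2n)$. Therefore
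$$\max_{|\lambda|=1}|\pi(\lambda)|\le e^h\,4^{2n/(m+1)}\le e^h\,4^{4n^2/(N+1)}\le G,$$
and (6) completes the proof. ∎

### 3.2 Robust stability

**Theorem 2.** *Let Assumption 1 hold and let $N+1\ge2n$. If*
$$l\log\frac1\theta>h+\frac{6n^2}{N+1},\tag{7}$$
*then the estimator is robustly exponentially stable with rate $\gamma=\theta^lG$.*

**Proof.** Put $S_k=s_k(\hat\alpha_k)$, $k_0=\max\{0,k-N-1\}$ and $d_k=\sum_{j=k_0}^k(|w_j|+|v_j|)$. Let $x^\circ$ be the undisturbed trajectory of model $\alpha$ that starts from $x_{k_0}$. On $[k_0,k]$, its states and outputs differ from the actual ones by at most $cd_k$, uniformly in $\alpha$.

Let $k>N$. Theorem 1 applies to the outputs of $x^\circ$, and the residual is Lipschitz in the data. Hence $s_k(\hat\alpha_{k-1})\le GS_{k-1}+cd_k$. Using Lemma 1 $l$ times, we obtain
$$S_k\le\gamma S_{k-1}+cd_k.\tag{8}$$
At $k=N$ the iterations do not increase the residual, and the candidate $(\mathbf x^\circ,\bar\alpha)$ gives
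$$S_N\le c|\bar\alpha-\alpha|\,|x_0|+cd_N.$$
Finally, apply (a) to $\mathbf x^\circ$ and the minimizer of $\Psi_k(\cdot,\hat\alpha_k)$. This gives $|x_k-\hat x_k|\le LS_k+cd_k$. Iterating (8) proves (3), because each disturbance enters at most $N+2$ consecutive terms $d_k$. ∎

**Remark 1.** Under the conditions of Lemma 2, any $l>h/\log(1/\theta)$ satisfies (7) for all large $N$. If moreover no model has an eigenvalue outside the closed unit disc, then $l=1$ works.

**Remark 2.** Suppose the true parameter $\alpha_j$ varies in time, as it does when a nonlinear system is embedded in the polytope. At time $k$, apply Theorem 2 with $\alpha=\alpha_k$ and treat the mismatch as a disturbance. Then (3) holds with the additional term $c\sum_{j\le k}\gamma^{k-j}|\alpha_j-\alpha_k|\,|x_j|$.

### 3.3 Necessity of the iteration budget

A large loss at a single sample would not show that (7) is needed. The loss must recur at every sample, along the estimator's own iterates. We arrange this by exploiting the fact that a sum of slow modes can imitate a fast exponential on a finite window. In the terminology of Trefethen and Embree (2005), the shift has a pseudo-eigenvalue outside its spectral disc. The dual iteration will select the corresponding direction each time.

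**Theorem 3.** *Let $N\ge n\ge3$, $l\ge1$, $\theta\in(0,1)$ and $h\ge0$. Suppose that one of the following holds:*

1. *$h=0$, $n\ge7$ and $\displaystyle l\log\frac1\theta\le\frac{(n-1)^2}{128(N+2)}$;*
2. *$h>\log16$ and $\displaystyle l\log\frac1\theta\le h-\log8$.*

*Then there are a system (1) with $n$ states, $n$ vertices and entropy $h$, and weights $Q,R\succ0$, such that Assumption 1 holds with factor $\theta$ and the estimator is unstable along an undisturbed trajectory. Every window of that trajectory determines $\alpha$. In case 1 the trajectory is periodic. In case 2 every model has spectral radius $e^{h/(n-1)}$.*

**Proof.** Put $m=n-1$. For a real $m\times m$ matrix $A_0$, let $W$ be the $m$-dimensional space of real scalar sequences that obey the recurrence given by its characteristic polynomial. Equip $W$ with the norm $\|u\|^2=\sum_{j=0}^Nu_j^2$, and let $U$ be the shift $(Uu)_j=u_{j+1}$.

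Steps 1 and 2 construct a matrix $A_0=\mu O$ with distinct eigenvalues, where $O$ is orthogonal and $\mu=e^{h/m}$. They also give a number $\nu>\mu$ such that
$$\frac{1+\nu}2>\theta^{-l},\qquad \|(U-\nu I)u\|\le\frac{\nu-1}3\|u\|\quad\text{for some }u\in W\setminus\{0\}.\tag{9}$$
Steps 3 to 5 derive the theorem from (9).

*Step 1: case 1.* Let $W$ first be the space of polynomials of degree less than $m$, which corresponds to $(\lambda-1)^m$. Let $\phi_0,\dots,\phi_{m-1}$ be its orthonormal polynomials, with positive leading coefficients. They are the normalized discrete Chebyshev polynomials (Szegő, 1975, §2.8). Before normalization, the $d$-th one is the $d$-th forward difference of $d!\binom jd\binom{j-N-1}d$, and its squared norm is $\frac{N+1}{2d+1}\prod_{i=1}^d((N+1)^2-i^2)$. Its value at $j=N+1$ is thus $\prod_{i=1}^d(N+1+i)$. Hence
$$\kappa^2:=\sum_{d<m}\phi_d(N+1)^2=\sum_{d<m}\frac{2d+1}{N+1}\prod_{i=1}^d\frac{N+1+i}{N+1-i}=\prod_{i=1}^m\frac{N+1+i}{N+2-i}-1,$$
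where the last equality follows by induction on $m$. Bounding each product in the middle expression below by one, and using $\log(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$ in the last expression, we get
$$\kappa^2\ge\frac{m^2}{N+1},\qquad\log(1+\kappa^2)\ge\frac{m^2}{N+2}.$$
Set $\nu^2=1+\kappa^2/32$. By concavity of the logarithm,
$$\log\frac{1+\nu}2>\frac14\log\nu^2\ge\frac{\log(1+\kappa^2)}{128}\ge\frac{m^2}{128(N+2)},$$
which gives the first part of (9).

Let $\psi=\sum_{d<m}\phi_d(N+1)\phi_d$, so that $\|\psi\|=\kappa$. The zeros of each $\phi_d$ lie in $[0,N]$, and therefore $\psi_j\ge\kappa^2$ for $j\ge N+1$. Take $u=(\nu I-U)^{-1}\psi=\sum_{i\ge0}\nu^{-i-1}U^i\psi$. Then $u_{N+1}\ge\kappa^2/(\nu-1)$, and for $0\le j\le N$,
$$u_j=\nu^{j-N-1}u_{N+1}+\sum_{i=0}^{N-j}\nu^{-i-1}\psi_{j+i}.$$
The second term, as a sequence in $j$, has norm at most $\kappa/(\nu-1)$. Since $m\ge6$, we have $\nu^{2N+2}\ge1+m^2/32>2$, and so
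$$\sum_{j=0}^N\nu^{2(j-N-1)}=\frac{1-\nu^{-2N-2}}{\nu^2-1}>\frac{16}{\kappa^2}.$$
It follows that $(\nu-1)\|u\|>4\kappa-\kappa=3\|(U-\nu I)u\|$.

In the coordinates $(u_0,\dots,u_{m-1})$, both $U$ and the norm depend continuously on the characteristic polynomial. The strict inequality therefore survives when the $m$-fold root $1$ is replaced by $m$ distinct roots of unity that are sufficiently close to $1$ and closed under conjugation. Let $A_0$ be a real orthogonal matrix with these eigenvalues.

*Step 2: case 2.* Let $O$ be the cyclic permutation matrix, so that $W=\{u:u_{j+m}=e^hu_j\}$. Let $\nu=e^h/4$. Then $\nu>4$, $\nu>e^{h/2}\ge\mu$ and $(1+\nu)/2>e^h/8\ge\theta^{-l}$.

Define $u\in W$ by $u_{N-i}=\nu^{-i}$ for $-1\le i\le m-2$. Then $u_{N+1-m}=1/4$. Inside the window, $(U-\nu I)u$ vanishes except at the indices $N+1-m-im$ with $i\ge0$, where its modulus is
$$e^{-ih}(\nu/4-\nu^{2-m})\le\frac\nu4\,u_{N-im}.$$
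Thus $\|(U-\nu I)u\|\le\nu\|u\|/4\le(\nu-1)\|u\|/3$.

*Step 3: an unstable linear map.* Put $E=U-\nu I$ and $\tau=\nu-1$, and let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $E$ on $W$. Since $\nu>\mu$, (9) gives $0<\sigma_1\le\tau/3$. On the hyperplane $u_{N+1}=0$ we have $\|Uu\|\le\|u\|$, and hence $\|Eu\|\ge\tau\|u\|$. The min–max principle gives $\sigma_2\ge\tau$.

Choose $a>0$ such that $(1+a\sigma_1^2)^l=1+\tau/2$, and set
$$T=(I+aE^TE)^{-1},\qquad\theta_0=(1+a\sigma_1^2)^{-1},\qquad F=T^lU.$$
By (9), $\theta_0<\theta$. In an orthonormal eigenbasis of $E^TE$, the operator $T^{-l}-\nu I$ is diagonal with entries $t_i=(1+a\sigma_i^2)^l-\nu$. We have $t_1=-\tau/2<-\sigma_1$. For $i\ge2$, convexity of $x\mapsto(1+ax)^l$ gives
$$t_i\ge\frac{\sigma_i^2}{\sigma_1^2}\,\frac\tau2-\tau\ge\frac92\sigma_i-\tau>\sigma_i.$$
So $\|(T^{-l}-\nu I)u\|>\|Eu\|$ for $u\ne0$, and $T^{-l}-\nu I-tE$ is invertible for every $t\in[0,1]$. Its determinant is negative at $t=0$, and hence also at $t=1$. Therefore $\det(I-F)<0$, and $F$ has a real eigenvalue larger than one.

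Moreover, $F$ is detectable from the output $u_N$. Indeed, let $Fu=\lambda u$ with $u\ne0$ complex and $|\lambda|\ge1$. Then
$$|\langle Uu,u\rangle|=|\lambda|\,\langle T^{-l}u,u\rangle>\|u\|^2,$$
whereas $u_N=0$ would give $|\langle Uu,u\rangle|=|\sum_{j<N}u_{j+1}\bar u_j|\le\|u\|^2$.

*Step 4: the polytope.* Let $\omega>0$ be small. Let $p=p(\alpha)$ range affinely over a nondegenerate simplex of $\mathbb R^m$ that has diameter $\omega$ and contains $0$ in its interior. With state $x=(\xi,\eta)\in\mathbb R^m\times\mathbb R$, take
$$A(\alpha)=\begin{bmatrix}A_0&0\\0&0\end{bmatrix},\quad C(\alpha)=\begin{bmatrix}I&0\\p^T&1\\\sqrt a\,p^T(A_0-\nu I)&0\end{bmatrix},\quad Q^{-1}=\begin{bmatrix}I&0\\0&\omega^2\end{bmatrix},\quad R=I.$$
The entropy is $m\log\mu=h$.

To check Assumption 1, let $M_0$ be the matrix $M$ for $p=0$ and $\omega=0$. Then $\|\mathbf e\|\le\|M_0\mathbf e\|$, while $\|M(\beta)-M_0\|$ and $\|\Delta\|$ are $O(\omega)$. For an undisturbed $\mathbf x$, the sequence $u_j=(p(\beta)-p(\alpha))^T\xi_j$ belongs to $W$. The only nonzero blocks of $\Delta\mathbf x$ are $u$ and $\sqrt aEu$, so $\|u\|\le\sqrt{\theta_0}\|\Delta\mathbf x\|$. Writing $\mathbf e^\eta$ for the $\eta$-part of $\mathbf e$, we find
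$$|\langle M_0\mathbf e,\Delta\mathbf x\rangle|=|\langle\mathbf e^\eta,u\rangle|\le\sqrt{\theta_0}\,\|M_0\mathbf e\|\,\|\Delta\mathbf x\|.$$
Consequently,
$$\max\{\|M_0\mathbf e\|,\|\Delta\mathbf x\|\}\le\frac{\|M_0\mathbf e+\Delta\mathbf x\|}{\sqrt{1-\theta_0}}\le\frac{\|\mathbf r\|+O(\omega)\|\mathbf e\|}{\sqrt{1-\theta_0}}.$$
For small $\omega$ this yields (a). It then yields (b) and (c) with $\varepsilon=O(\omega)$ and $K=(1-\theta_0)^{-1/2}+O(\omega)$. The contraction factor is $\theta_0+O(\omega)<\theta$, and enlarging $K$ makes it equal to $\theta$.

*Step 5: instability of the estimator.* Let the true trajectory have $p=0$, $\eta\equiv0$ and $\xi_k=A_0^k\xi_0$, where $\xi_0$ is a cyclic vector of $A_0$. In case 1 it is periodic.

At time $k$, represent a candidate $\hat p$ by the sequence $u_j=\hat p^T\xi_{k-N+j}$. This is an isomorphism from $\mathbb R^m$ onto $W$. Since $A_0=\mu O$ with $\mu\ge1$, we have $|\hat p|\le c\|u\|$ uniformly in $k$. By Step 4 a zero residual forces $u=0$, so every window determines $\alpha$. Moving the window with $\hat p$ fixed replaces $u$ by $Uu$.

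In terms of the error $\mathbf e^\xi$ and the estimate $\boldsymbol\eta$, the cost is
$$\sum_{j<N}|e^\xi_{j+1}-A_0e^\xi_j|^2+\|\mathbf e^\xi\|^2+\omega^2\sum_{j=1}^N\eta_j^2+\|\boldsymbol\eta+u+\hat p^T\mathbf e^\xi\|^2+a\|Eu+\hat p^T(A_0-\nu I)\mathbf e^\xi\|^2,$$
where the row vectors act sample by sample. For small $u$, the normal equations of the state step give, uniformly in $k$,
$$\mathbf e^\xi=O(\|u\|^2),\qquad\boldsymbol\eta=-Du+O(\|u\|^3),\qquad D=\operatorname{diag}\Big(1,\frac1{1+\omega^2},\dots,\frac1{1+\omega^2}\Big).$$
The parameter step is a least-squares problem for $u^+\in W$. Its operator differs by $O(\|u\|^2)$ from the injective map $u^+\mapsto(u^+,\sqrt aEu^+)$. Hence $u^+=T\Pi Du+O(\|u\|^3)$, where $\Pi$ is the orthogonal projection of $\mathbb R^{N+1}$ onto $W$. The simplex constraint is inactive for small $u$.

Let $u^k$ represent $\hat\alpha_k$ at time $k$. We have shown that, uniformly in $k$,
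$$u^{k+1}=F_\omega u^k+O(\|u^k\|^3),\qquad\hat\eta_k=-\frac{u^k_N}{1+\omega^2}+O(\|u^k\|^3),\qquad F_\omega=(T\Pi D)^lU.$$
As $\omega\to0$, $F_\omega\to F$. Fix $\omega$ so small that Step 4 applies, $F_\omega$ has spectral radius larger than one, and $F_\omega$ is detectable from $u_N$. By the theorem on instability in the first approximation, there are arbitrarily small initial parameter errors for which $u^k$ leaves a fixed neighbourhood of zero.

It remains to see this in the reported estimate. Detectability gives, by output injection, a norm $|\cdot|_*$ and a number $\gamma_*<1$ such that
$$|u^{k+1}|_*\le\gamma_*|u^k|_*+c|\hat\eta_k|$$
whenever $|u^k|_*\le\varrho_*$. Take $\varrho_*$ small enough for this ball to lie in the neighbourhood above. If $\sup_k|\hat\eta_k|\le(1-\gamma_*)\varrho_*/c$, then $u^k$ could never leave the ball. Since the true $\eta_k$ is zero, the estimator is unstable. ∎

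**Remark 3.** In case 2 the spectral radius tends to one as $n$ grows with $h$ fixed. Thus no budget that depends only on $\theta$ and the spectral radius can guarantee stability, however long the horizon is.

## 4 Examples

The following two classes satisfy Assumption 1 with a factor $\theta$ independent of the horizon. In neither of them do the data have to determine the parameter.

### 4.1 Unknown dynamics with noisy state measurements

Let $C_i=I$, $R=I$ and $Q=\varsigma^2I$. The output block of $\mathbf r$ is $\mathbf e$, so (a) holds with $L_0=1$. Lemma 2 therefore applies to every polytope once $\varsigma>\sqrt2\max_{i,j}\|A_i-A_j\|$.

For explicit constants, suppose that $\|A_i\|\le1$ for all $i$, and take $\varsigma=8$. Then $h=0$, (b) holds with $\varepsilon=1/4$, and $\|M(\beta)\|^2\le17/16$. Let $\mathbf r_w$ be the dynamic block of $\mathbf r$. The identity $\Delta\mathbf z=\mathbf r-M(\alpha)\mathbf e$ gives
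$$\|\Delta\mathbf z\|\le\|\mathbf r_w\|+\tfrac14\|\mathbf e\|\le\sqrt{17/16}\,\|\mathbf r\|.$$
So $K^2=17/16$ and $\theta=8/17$. Since $\log(17/8)>3/4$, Theorem 2 applies whenever
$$N+1\ge2n\qquad\text{and}\qquad l\,(N+1)\ge8n^2,$$
whatever the number of vertices.

### 4.2 Scalar recurrences with unknown coefficients

Let $A(\alpha)$ be a companion matrix with ones on the superdiagonal and an uncertain last row, and let $C=[1\ 0\ \cdots\ 0]$. Fix the weights and a bounded set of coefficients. We claim that (a) holds for $N_0=2n-1$, with one constant $L_0$ for the whole set.

Let $\mathbf z^\circ$ be the undisturbed trajectory of model $\beta$ that starts from $z_0$. Then $\|\mathbf z-\mathbf z^\circ\|\le c\|\mathbf r\|$. We have $z^\circ_j-x_j=(g_j,\dots,g_{j+n-1})$, where $g$ is the difference of the two scalar outputs. The values $g_0,\dots,g_{2n-1}$ are bounded by $c\|\mathbf r\|$. Moreover, $g$ obeys a monic recurrence of order $2n$ with bounded coefficients, so its next $n-1$ values are bounded by $c\|\mathbf r\|$ too. This proves the claim.

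Lemma 2 now applies to every sufficiently small polytope of coefficients in the set, even though only one output is measured and some modes may be absent from it.

## 5 Conclusions

For the quadratic dual estimator (2) under Assumption 1, each iteration lowers the logarithm of the noiseless residual by at least $\log(1/\theta)$. When $N+1\ge2n$, each move of the window raises it by at most $h+6n^2/(N+1)$. A positive balance gives global robust exponential stability without excitation. Unstable examples match the entropy term up to an additive constant, and the horizon term up to a constant factor when $n\ge7$.

For polytopes without exponentially growing modes, the worst-case requirement at a given $\theta$ is therefore on the product $lN$. For unstable plants, a longer horizon cannot remove the iterations required by the entropy. The lower bounds concern the iteration (2) and not every estimator. The effect of prior weighting and state constraints on the budget is left open.
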